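# A Short Proof of the Dynamic Regret Bound for Zeroth-Order Online Optimization in Time-Varying Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the dynamic regret bound of Xiong, Li, You and Wu for constrained zeroth-order online optimization over time-varying unbalanced digraphs. Adding the projection inequalities of all nodes yields a telescoping term and a negative square for every link. These squares absorb the disagreement between the nodes, so no averaged trajectory and no convergence theorem for matrix products is needed. The resulting bound is explicit and implies the original one. It is also free of a smoothness constant that grows with the horizon in the original bound, and therefore establishes the rate $\mathcal O((1+\mathcal C_T)\sqrt T)$ for nonsmooth convex costs, where $\mathcal C_T$ is the path variation.

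## I. Introduction

In distributed online optimization, the nodes of a network try to follow the minimizer of a changing sum of private costs. Xiong, Li, You and Wu [1] proposed an algorithm for the case where the links are directed and time-varying, the decisions are constrained, and only cost values are observed. It combines push-sum weights [2], [3] with a two-point gradient estimator [4], [5]. Their main result, [1, Theorem 2], bounds the dynamic regret of each node.

The proof in [1] starts from the geometric convergence of products of row-stochastic matrices. It forms an average of the decisions with the limiting weights and bounds the distance of each node from that average. It then follows the average through the projections by estimating a series of cross terms, and finally compares the limiting weights with the push-sum weights. One cross term brings in the Lipschitz constant $L$ of a smoothed gradient.

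Later analyses of related algorithms offer partial shortcuts. The authors of [6] showed that the limiting weights are exactly the normalized push-sum weights. The authors of [7, Sec. 2.3] and [8] use a sum of squared distances as the potential, in the tradition of [9]. Each of these arguments still bounds the disagreement separately through matrix products; see Table I.

**Table I. Ingredients of related analyses**

| Reference | Network | Potential | Disagreement bounded by |
|---|---|---|---|
| [1], [6] | time-varying, unbalanced | squared distance of a weighted average | matrix products |
| [7, Sec. 2.3] | fixed, balanced | sum of squared distances | matrix powers |
| [8] | fixed, unbalanced | weighted sum of squared distances | matrix powers |
| This paper | time-varying, unbalanced | weighted sum of squared distances | decrease of the same potential |

Two earlier ideas are closest to our argument. For consensus without costs, the authors of [10], [11] controlled the disagreement by the decrease of a quadratic function, and [11] allows time-varying weights and projections. For proximal minimization with doubly stochastic weights, the authors of [12] absorbed disagreement terms into negative squares, after first applying a matrix-product estimate. Here the triangle inequality takes the place of that estimate. The contributions are as follows.

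1. We derive the regret bound from one inequality (Lemma 4), which controls optimality and disagreement together. The network enters only through a lower bound on the weights and the existence of paths.
2. We recover [1, Theorem 2] with its stated constants, and we remove $L$. This matters because $L$ has order $\sqrt T$ under the prescribed parameters.

Section II fixes the setting, and Section III recalls the algorithm and the bound to be proved. Section IV states the results, and Section V concludes. The proofs are in the appendices.

**Notations.** The norm is Euclidean. $\mathbb B^m$ and $\mathbb S^m$ are the unit ball and unit sphere of $\mathbb R^m$, and $\mathcal P_K$ is the projection onto a closed convex set $K$.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

At round $t\ge0$, the nodes $\mathcal V=\{1,\dots,n\}$ communicate over a digraph $(\mathcal V,\mathcal E_t)$ with nonnegative weights $a_{ik,t}$. We have $a_{ik,t}>0$ exactly when $(k,i)\in\mathcal E_t$, that is, when $i$ hears from $k$. As in [1], each node is its own neighbor, and we include the self-loops in $\mathcal E_t$.

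**Assumption 1.** There are $\gamma\in(0,1)$ and an integer $B\ge1$ such that, for all $t$:

- (a) every positive weight is at least $\gamma$;
- (b) $\sum_i a_{ik,t}=1$ for every $k$;
- (c) the digraph $(\mathcal V,\mathcal E_t\cup\dots\cup\mathcal E_{t+B-1})$ is strongly connected.

Throughout, $N=(n-1)B$.

### B. Problem Formulation

Node $i$ has the cost $f_{i,t}$ at round $t$. The costs and the digraphs are arbitrary deterministic sequences.

**Assumption 2.**

- (a) The set $\Omega$ is closed and convex, and $r\mathbb B^m\subseteq\Omega\subseteq R\mathbb B^m$ with $r>0$.
- (b) Each $f_{i,t}$ is convex, with subgradients of norm at most $G$ on $\Omega$. In particular, it is $G$-Lipschitz on $\Omega$.

Let $F_t=\sum_i f_{i,t}$ and $x_t^\star\in\arg\min_\Omega F_t$. The dynamic regret of node $j$ and the path variation are

$$
\mathcal R_j^d(T)=\sum_{t=0}^T\mathbb E\big[F_t(x_{j,t})-F_t(x_t^\star)\big],\qquad
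\mathcal C_T=\sum_{t=0}^T\|x_{t+1}^\star-x_t^\star\|. \tag{1}
$$

The expectation is over the random queries, as in [1, Appendix D].

## III. The Algorithm

Fix $\xi\in(0,1]$ and $\mu\in(0,r\xi]$, and put $\Omega_\xi=(1-\xi)\Omega$. By convexity, $\Omega_\xi+\mu\mathbb B^m\subseteq\Omega$. With independent directions $\zeta_{i,t}$ uniform on $\mathbb S^m$, the oracle is

$$
\hat g_{i,t}(x)=\frac m\mu\big(f_{i,t}(x+\mu\zeta_{i,t})-f_{i,t}(x)\big)\zeta_{i,t},\qquad x\in\Omega_\xi. \tag{2}
$$

We abbreviate $\hat g_{i,t}=\hat g_{i,t}(x_{i,t})$. Algorithm 1 of [1] starts from $x_{i,0}\in\Omega_\xi$ and $\phi_{i,0}=1$. In terms of the mass $w_{ik,t}=a_{ik,t}\phi_{k,t}$ sent from $k$ to $i$, it reads

$$
\phi_{i,t+1}=\sum_k w_{ik,t}, \tag{3}
$$

$$
x_{i,t+1}=\mathcal P_{\Omega_\xi}\!\left(\frac{\sum_k w_{ik,t}x_{k,t}-\alpha_t\hat g_{i,t}}{\phi_{i,t+1}}\right). \tag{4}
$$

The following notation serves only to state the bound of [1]. Let $\mathcal B_t$ be the row-stochastic matrix with entries $w_{ik,t}/\phi_{i,t+1}$. Put $\mathcal B(t:s)=\mathcal B_{t-1}\cdots\mathcal B_s$, with $\mathcal B(s:s)=I$. The constants $\theta,C>0$ and $\lambda\in(0,1)$ of [1] satisfy

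$$
\phi_{i,t}\ge\theta^{-1},\qquad \big|[\mathcal B(t:s)]_{ik}-\pi_{k,s}\big|\le C\lambda^{t-s}\quad(t\ge s\ge0), \tag{5}
$$

for some vectors $\pi_s$ whose entries sum to one. The value $\theta=\gamma^{-2N}$ is specified in [1, Remark 1], and $L=mG/\mu$. For the parameters of Theorem 2 below, [1, Theorem 2] asserts that

$$
\mathcal R_j^d(T)\le\mathcal K_1+\mathcal K_2\sqrt{T+1}, \tag{6}
$$

where

$$
\begin{aligned}
\mathcal K_1&=\frac{nC(2RL\theta+2m\theta\lambda G+G)}{1-\lambda}\sum_i\|x_{i,0}\|+\frac{2n^2\theta CGR}{\lambda(1-\lambda)},\\
\mathcal K_2&=\frac{2n^2\theta CG}{1-\lambda}(2\theta RL+2m\theta G+G)+nm\theta^2G^2\\
&\qquad+n\theta G(r+R)+2nmR(R+\mathcal C_T).
\end{aligned}
$$

## IV. Convergence Analysis

Assumptions 1 and 2 are in force from now on, and the iterates are those of (3)–(4).

### A. Preliminary Results

The first two lemmas are standard, going back to [4], [5] and to [2], respectively. We prove them for completeness.

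**Lemma 1.** For fixed $x,u\in\Omega_\xi$, we have $\|\hat g_{i,t}(x)\|\le mG$ and

$$
f_{i,t}(x)-f_{i,t}(u)\le\langle\mathbb E\,\hat g_{i,t}(x),\,x-u\rangle+\mu G. \tag{7}
$$

**Lemma 2.** For all $t$, we have $\sum_i w_{ik,t}=\phi_{k,t}$ and $\sum_i\phi_{i,t}=n$. Moreover,

$$
\delta:=\inf\{w_{ik,t}:\ t\ge0,\ (k,i)\in\mathcal E_t\}\ \ge\ \gamma^{N+1}. \tag{8}
$$

Next, define the disagreement and the length of the longest link at round $t$ by

$$
d_t=\max_{i,k}\|x_{i,t}-x_{k,t}\|,\qquad
\ell_t=\max_{(k,i)\in\mathcal E_t}\|x_{i,t+1}-x_{k,t}\|.
$$

A link is measured from the sender's old decision to the receiver's new one. The self-loops therefore give

$$
\|x_{i,t+1}-x_{i,t}\|\le\ell_t. \tag{9}
$$

The same lengths also bound the disagreement.

**Lemma 3.** For every realization of the queries,

$$
\sum_{t=0}^T d_t\le 2BR+2N\sum_{t=0}^T\ell_t. \tag{10}
$$

*Proofs of Lemmas 1–3:* See Appendix A. ∎

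### B. Dynamic Regret Analysis

We use the potential

$$
V_t(u)=\sum_i\phi_{i,t}\|x_{i,t}-u\|^2.
$$

The central step is the next inequality, whose last term is kept rather than discarded.

**Lemma 4.** For every $u\in\Omega_\xi$,

$$
2\alpha_t\sum_i\langle\hat g_{i,t},\,x_{i,t+1}-u\rangle\le V_t(u)-V_{t+1}(u)-\delta\ell_t^2. \tag{11}
$$

*Proof:* See Appendix B. ∎

Zinkevich's telescoping argument for a single learner [13] now applies.

**Theorem 1.** If the step sizes are positive and non-increasing, then for every $j\in\mathcal V$,

$$
\mathcal R_j^d(T)\le nG(\mu+\xi R)(T+1)+\frac{2nR(R+\mathcal C_T)}{\alpha_T}+\mathbb E\,Q_T, \tag{12}
$$

where

$$
Q_T=\sum_{t=0}^T\Big(nG(d_t+m\ell_t)-\frac{\delta\ell_t^2}{2\alpha_t}\Big).
$$

*Proof:* See Appendix C. ∎

By Lemma 3, the positive terms of $Q_T$ grow at most linearly in the lengths $\ell_t$, while the negative terms are quadratic. Hence $Q_T$ can be bounded without estimating the lengths at all.

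**Theorem 2 (Dynamic Regret Bound).** Let $\mu=r/\sqrt{T+1}$, $\xi=1/\sqrt{T+1}$ and $\alpha_t=1/(m\sqrt{t+1})$. Then, for every $j\in\mathcal V$,

$$
\mathcal R_j^d(T)\le 2nBGR+\left(\mathcal M+\frac{n^2G^2(m+2N)^2}{m\delta}\right)\sqrt{T+1}, \tag{13}
$$

where $\mathcal M=nG(r+R)+2nmR(R+\mathcal C_T)$. For $n=1$, the term $2nBGR$ can be omitted.

*Proof:* See Appendix C. ∎

### C. Discussion

A comparison of constants turns (13) into the statement of [1].

**Corollary 1.** Take the parameters of Theorem 2, and any $C,\lambda$ satisfying (5).

- (a) For the value $\theta=\gamma^{-2N}$ of [1], inequality (13) implies (6), even with $L$ replaced by $0$.
- (b) Inequality (6) also holds for every other $\theta$ satisfying (5).

*Proof:* See Appendix D. ∎

Part (b) covers particular networks for which a smaller $\theta$ is known. Its proof is the only place where the decay in (5) is used, and nothing else depends on it.

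**Remark 1.** With $\mu=r/\sqrt{T+1}$ we have $L=mG\sqrt{T+1}/r$, so the right side of (6) grows at least linearly in $T$. For nonsmooth costs this cannot be repaired by a better estimate of $L$: smoothing $G|x|$ over $[-\mu,\mu]$ gives a derivative with Lipschitz constant exactly $G/\mu$. In contrast, (13) is $\mathcal O(m(1+\mathcal C_T)\sqrt T)$ for fixed $n,B,\gamma,G,R$. It thus gives the rate and the dimension dependence announced in [1], and the average regret vanishes whenever $\mathcal C_T=o(\sqrt T)$.

**Remark 2.** Algorithm 2 of [1] uses exact subgradients and projects onto $\Omega$. Lemma 1 then holds trivially with $m$ replaced by $1$ and $\mu=\xi=0$. For $\alpha_t=1/\sqrt{t+1}$, the same proof gives (13) with $m$ replaced by $1$ and without the term $nG(r+R)$.

## V. Conclusions

The dynamic regret bound of [1] follows from the projection inequality, the triangle inequality along paths, and the completion of a square. The argument requires no separate proof that the nodes reach consensus, and it yields a sublinear bound without any smoothness of the costs.

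## Appendix A

*Proof of Lemma 1.* The norm bound follows from (2) and the Lipschitz property. Write $f=f_{i,t}$, and let $z$ and $\zeta$ be uniform on $\mathbb B^m$ and $\mathbb S^m$. A Lipschitz function $h$ on $\mathbb B^m$ is differentiable almost everywhere, and the divergence theorem says that $\mathbb E\nabla h(z)=m\,\mathbb E[h(\zeta)\zeta]$. Taking $h(z)=(f(x+\mu z)-f(x))/\mu$ gives $\mathbb E\nabla f(x+\mu z)=\mathbb E\,\hat g_{i,t}(x)$. By convexity, for almost every $z$,

$$
f(x+\mu z)-f(u+\mu z)\le\langle\nabla f(x+\mu z),\,x-u\rangle .
$$

Take expectations. Since $\mathbb Ef(x+\mu z)\ge f(x)$ by Jensen's inequality, and $f(u+\mu z)\le f(u)+\mu G$, we obtain (7). ∎

*Proof of Lemma 2.* The first identity is Assumption 1(b). Together with (3), it shows that the total mass stays equal to $n$.

For (8), it suffices to show that $\phi_{i,t}\ge\gamma^N$. Each link $(k,i)\in\mathcal E_s$ gives $\phi_{i,s+1}\ge\gamma\phi_{k,s}$, so the self-loops settle the case $t\le N$. For $t>N$, start at time $t-N$ from a node of mass at least $1$, and follow one link per round. The set of reachable nodes never shrinks, and by Assumption 1(c) it gains a node every $B$ rounds until it equals $\mathcal V$. Every node is therefore reached in $N$ steps, and $\phi_{i,t}\ge\gamma^N$. ∎

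*Proof of Lemma 3.* For $t<B$, use $d_t\le2R$. For $t\ge B$, put $S_t=\ell_{t-B}+\dots+\ell_{t-1}$. Suppose that $(k,i)\in\mathcal E_s$ with $t-B\le s<t$. By (9) and the definition of $\ell_s$, both $x_{i,t}$ and $x_{k,t}$ lie within $\ell_s+\dots+\ell_{t-1}\le S_t$ of $x_{k,s}$. Hence $\|x_{i,t}-x_{k,t}\|\le2S_t$.

By Assumption 1(c), any two nodes are joined by a path of at most $n-1$ such links, so $d_t\le2(n-1)S_t$. Each $\ell_s$ occurs in at most $B$ of the sums $S_t$, which gives (10). ∎

## Appendix B

*Proof of Lemma 4.* The projection $p=\mathcal P_{\Omega_\xi}(y)$ satisfies $\langle y-p,\,p-u\rangle\ge0$. Apply this to (4) and multiply by $2\phi_{i,t+1}=2\sum_kw_{ik,t}$ to get

$$
\begin{aligned}
2\alpha_t\langle\hat g_{i,t},\,x_{i,t+1}-u\rangle
&\le2\sum_kw_{ik,t}\langle x_{k,t}-x_{i,t+1},\,x_{i,t+1}-u\rangle\\
&=\sum_kw_{ik,t}\Big(\|x_{k,t}-u\|^2-\|x_{i,t+1}-u\|^2-\|x_{i,t+1}-x_{k,t}\|^2\Big).
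\end{aligned}
$$

Now sum over $i$. The first squares add up to $V_t(u)$, because $\sum_iw_{ik,t}=\phi_{k,t}$. The second add up to $V_{t+1}(u)$, by (3). Among the third, the longest link alone contributes at least $\delta\ell_t^2$. ∎

## Appendix C

*Proof of Theorem 1.* Let $u_t=(1-\xi)x_t^\star\in\Omega_\xi$. The Lipschitz property gives

$$
f_{i,t}(x_{j,t})-f_{i,t}(x_t^\star)\le f_{i,t}(x_{i,t})-f_{i,t}(u_t)+G(d_t+\xi R).
$$

Since $\zeta_{i,t}$ is independent of $x_{i,t}$, Lemma 1 and then (9) give

$$
\begin{aligned}
\mathbb E[f_{i,t}(x_{i,t})-f_{i,t}(u_t)]
&\le\mu G+\mathbb E\langle\hat g_{i,t},\,x_{i,t}-u_t\rangle\\
&\le\mu G+\mathbb E\big[mG\ell_t+\langle\hat g_{i,t},\,x_{i,t+1}-u_t\rangle\big].
\end{aligned}
$$

Summing over $i$ and $t$ and applying Lemma 4, we find

$$
\mathcal R_j^d(T)\le nG(\mu+\xi R)(T+1)+\mathbb E\,Q_T+\mathbb E\sum_{t=0}^T\frac{V_t(u_t)-V_{t+1}(u_t)}{2\alpha_t}. \tag{14}
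$$

The total mass is $n$, so on $\Omega$ each $V_t$ takes values in $[0,4nR^2]$ and is $4nR$-Lipschitz. With $D_t=V_t(u_t)$, the numerator in (14) is therefore at most $D_t-D_{t+1}+4nR\|x_{t+1}^\star-x_t^\star\|$. As the step sizes do not increase,

$$
\sum_{t=0}^T\frac{D_t-D_{t+1}}{\alpha_t}\le\frac{D_0}{\alpha_0}+\sum_{t=1}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)D_t\le\frac{4nR^2}{\alpha_T}.
$$

Hence the last sum in (14) is at most $2nR(R+\mathcal C_T)/\alpha_T$. ∎

*Proof of Theorem 2.* The first two terms of (12) add up to $\mathcal M\sqrt{T+1}$. Put $c=nG(m+2N)$. Using Lemma 3 and completing the square,

$$
Q_T\le2nBGR+\sum_{t=0}^T\Big(c\,\ell_t-\frac{\delta\ell_t^2}{2\alpha_t}\Big)\le2nBGR+\frac{c^2}{2\delta}\sum_{t=0}^T\alpha_t .
$$

Since $\sum_{t=0}^T\alpha_t\le2\sqrt{T+1}/m$, this proves (13). If $n=1$, then $d_t=0$ and the term $2nBGR$ does not arise. ∎

## Appendix D

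*Proof of Corollary 1.* Taking $t=s=0$ in (5) shows that $\theta\ge1$ and $C\ge1-1/n$, the latter because some $\pi_{k,0}\le1/n$.

If $n=1$, then $N=0$ and $\delta=1$. Theorem 2 gives the bound $(\mathcal M+mG^2)\sqrt{T+1}$, which proves both parts.

Let $n\ge2$. Then $nC\ge1$. Also $\gamma\le1/2$, since some column of weights has two positive entries.

(a) For $\theta=\gamma^{-2N}$ we have $\theta\ge4^N\ge B$, so $2nBGR\le2n^2\theta CGR\le\mathcal K_1$. By (8), $\theta^2\delta\ge\gamma^{1-3N}\ge8^N/2$. Since $(1+2N)^2\le\frac54\,8^N$ for all integers $N\ge1$,

$$
\frac{n^2G^2(m+2N)^2}{m\delta}\le\frac{n^2mG^2(1+2N)^2}{\delta}\le\frac52n^2m\theta^2G^2\le(4n^2C+n)m\theta^2G^2\le\mathcal K_2-\mathcal M .
$$

No term containing $L$ was used.

(b) Here we bound $Q_T$ by the classical unrolling of [9]. Write $x_{i,t+1}=\sum_k[\mathcal B_t]_{ik}x_{k,t}+e_{i,t}$. The sum lies in $\Omega_\xi$ and the projection is non-expansive, so $\|e_{i,t}\|\le m\theta G\alpha_t$ and $\ell_t\le d_t+m\theta G\alpha_t$. Iterating,

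$$
x_{i,t}=\sum_k[\mathcal B(t:0)]_{ik}\,x_{k,0}+\sum_{s=1}^t\sum_k[\mathcal B(t:s)]_{ik}\,e_{k,s-1}.
$$

By (5), two rows of $\mathcal B(t:s)$ differ by at most $2C\lambda^{t-s}$ in each entry. With $X=\sum_k\|x_{k,0}\|$, summing the geometric series gives

$$
\sum_{t=0}^Td_t\le\frac{2C}{1-\lambda}\big(X+2n\theta G\sqrt{T+1}\big).
$$

Dropping the negative terms of $Q_T$ and using $nC\ge1$, we get

$$
\begin{aligned}
Q_T&\le n(m+1)G\sum_{t=0}^Td_t+2nm\theta G^2\sqrt{T+1}\\
&\le\frac{nCG}{1-\lambda}\Big((2m+2)X+(6m+4)\,n\theta G\sqrt{T+1}\Big).
\end{aligned}
$$

On the other hand, $RL\ge mG$ and $X\le nR$ imply

$$
\mathcal K_1\ge\frac{nCG}{1-\lambda}(2m+3)X,\qquad
\mathcal K_2-\mathcal M\ge\frac{nCG}{1-\lambda}(8m+2)\,n\theta G .
$$

Since $6m+4\le8m+2$, Theorem 1 gives (6). ∎

## References

[1] Y. Xiong, X. Li, K. You, and L. Wu, "Distributed online optimization in time-varying unbalanced networks without explicit subgradients," arXiv:2202.11313, 2022.

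[2] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, 2015.

[3] G. Scutari and Y. Sun, "Distributed nonconvex constrained optimization over time-varying digraphs," *Math. Program.*, vol. 176, 2019.

[4] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[5] A. Agarwal, O. Dekel, and L. Xiao, "Optimal algorithms for online convex optimization with multi-point bandit feedback," in *Proc. COLT*, 2010.

[6] Y. Lin and J. Liu, "An analysis tool for push-sum based distributed optimization," arXiv:2304.09443, 2023.

[7] D. Yuan, A. Proutiere, and G. Shi, "Multi-agent online optimization," arXiv:2612.43892.

[8] S. Yao, S. Xie, and T. Li, "Online distributed optimization with limited communication data rate, Part II: Zeroth-order optimization and dynamic probabilistic quantization," arXiv:2612.40260.

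[9] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, 2010.

[10] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

[11] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585, 2014.

[12] K. Margellos, A. Falsone, S. Garatti, and M. Prandini, "Distributed constrained optimization and consensus in uncertain networks via proximal minimization," arXiv:1603.02239, 2016.

[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.
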